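\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\D}{{\mathbb D}}
\newcommand{\fM}{{\mathfrak M}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\hp}{\hat\varphi}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Relaxed Schr\"odinger bridges with convex running costs and routing over long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum entropy routing when the distribution of the mass carries a convex cost or constraint at every time. The optimal policy is characterized by a generalized Schr\"odinger system, which is solved by backward and forward passes. If the transition matrices are positive, with Birkhoff contraction ratio at most $\kappa$, each pass multiplies the duality gap by at most $\kappa^2$, whatever the costs, the horizon and the number of nodes. This constant is optimal. For relative entropy penalties, allowing zeros in the matrices, we find the exact worst-case contraction ratio in Hilbert's metric. On sparse mixing graphs, we obtain a rate independent of the horizon for smooth congestion costs and, under a connectivity condition, for strictly feasible node capacities.
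\end{abstract}

\section{Introduction}
Suppose that a coastal region must be evacuated ahead of a hurricane. Vehicles start from a known distribution over the towns and, $N$ hours later, should be spread over the inland shelters roughly in proportion to the available beds. Since roads may flood without notice, the plan should use many routes. What happens on the way also matters: a junction holds only so many vehicles, congestion is costly, and fuel stops expect a certain share of the traffic. Each intermediate distribution thus carries a cost or a constraint. One would like to know whether the computation of the plan slows down as these accumulate.

Chen, Georgiou, Pavon and Tannenbaum \cite{CGPT} treated the case of a single cost. They fix the initial marginal and minimize the relative entropy from a Markovian prior plus a terminal penalty $\eta\D(p_N\|\nu_N)$. When the $N$-step transition matrix is positive, they characterize the optimum by a generalized Schr\"odinger system. They solve it by an iteration whose contraction ratio in Hilbert's metric is below $\eta/(1+\eta)$. In this paper, we extend their theorem to convex costs at all times, with global rates of convergence. For positive matrices we obtain the best rate valid for all convex costs, which need be neither smooth nor finite. For entropic penalties we obtain the best ratio for each choice of weights, and the matrices may have zeros. For Lipschitz costs on sparse mixing graphs we give conditions under which the rate does not depend on $N$.

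Two-marginal problems with general costs were studied in \cite{CPSV}, where the proximal form of the iteration used below appears. Contraction in Hilbert's metric is proved in \cite{FL,GP} for two fixed marginals and in \cite{SVP} for two entropic penalties. Terminal relaxations for diffusions are considered in \cite{GZZ,MTX}. Costs on many marginals arise in mean field games \cite{BCDN}, in capacitated flows \cite{HRCK,DJK} and in unbalanced transport \cite{BLNS}, and dual coordinate ascent is the usual method for them. The closest result is due to Ringh, Haasler, Chen and Karlsson \cite{RHCK}. They prove convergence for general convex costs, and R-linear convergence under stricter assumptions, without an explicit rate. For fixed marginals, Carlier \cite{Car} gives an explicit linear rate which deteriorates with the number of marginals and with the size of the total path cost. The estimates in \cite{FHKC,Pey} are sublinear. Our contribution lies in the rates. The algorithm is the usual one, except that each step is taken on the probability simplex, in the spirit of \cite{SVP}.

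Several ideas in the proofs come from earlier work. For two fixed marginals, linear convergence is deduced from entropic stability of the bridge in \cite{AKL,CCGT}. We prove a stability inequality with the optimal constant and show that it also controls problems with arbitrary costs and horizon. Gu\'eant \cite{Gue} observed, for quadratic mean field games, that the backward and forward equations are monotone in $(\varphi,1/\hp)$. Our Hilbert metric estimate is a quantitative form of this structure. The argument for sparse graphs follows the error bound scheme of \cite{LT}, the new point being a bound on the iterates which is uniform in $N$.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} states the main theorem and reduces optimality to the Schr\"odinger system. Section~\ref{sec:hilbert} collects the facts we need on Hilbert's metric. Existence, uniqueness and the rates are proved in Section~\ref{sec:solution}. Section~\ref{sec:algo} describes the algorithm and extends the results to link costs and node capacities.

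\section{Relaxed bridges with running costs}\label{sec:problem}
For $t=0,\dots,N$, let $\cX_t$ be the set of nodes which may be occupied at time $t$. It has at most $n$ elements, and $\Sigma_t$ denotes its probability simplex. For $t\ge1$, the links from $\cX_{t-1}$ to $\cX_t$ are weighted by a nonnegative matrix $M_t$, not necessarily stochastic. Given a positive vector $\mu$ on $\cX_0$, the prior is
\[
\fM(x_0,\dots,x_N)=\mu(x_0)M_1(x_0,x_1)\cdots M_N(x_{N-1},x_N).
\]
A path is \emph{feasible} if it has positive weight. Positivity, products, quotients, powers and logarithms of vectors are understood entrywise, as is positivity of matrices. We write $\D(P\|Q)=\sum P\log(P/Q)$ with the usual conventions, and $p_t$ for the marginal at time $t$ of a law $P$ on paths. Let $F_t:\Sigma_t\to(-\infty,+\infty]$ be convex and lower semicontinuous.

\begin{problem}\label{pb}
Over all probability distributions $P$ on paths, minimize
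\[
J(P):=\D(P\|\fM)+\sum_{t=0}^NF_t(p_t).
\]
\end{problem}

The optimal value is denoted by $J^*$. Constraints are expressed by infinite values of $F_t$. In particular, $F_t=\eta_t\D(\cdot\|\nu_t)$ with $\eta_t=\infty$ stands for the constraint $p_t=\nu_t$. Throughout, we assume:
\begin{itemize}
\item[(S)] No $M_t$ has a zero row or column, and each $F_t$ is finite at some positive vector.
\end{itemize}
This is no restriction when $J^*<\infty$. Indeed, delete from $\cX_t$ the nodes which no law of finite cost visits at time $t$. An average of finitely many such laws visits all the remaining nodes, and (S) follows.

Interior times without a cost may also be deleted. If $F_t=0$ and $0<t<N$, the chain rule for relative entropy shows that the optimal conditional law of $x_t$, given the rest of the path, is that of the prior. What remains is Problem~\ref{pb} with $M_t,M_{t+1}$ replaced by their product. Hence the positivity assumptions below need only hold for the products between consecutive times which carry a cost. The problem of \cite{CGPT} becomes the case $N=1$, $\eta_0=\infty$, $\eta_1=\eta$.

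\section{Main result}\label{sec:main}
For a positive vector $r$ on $\cX_t$, let
\[
\prox_t(r):=\arg\min_{p\in\Sigma_t}\{\D(p\|r)+F_t(p)\}.
\]
The minimizer is unique and depends only on the ray of $r$. It is positive by Lemma~\ref{lem:prox} below. The \emph{generalized Schr\"odinger system} for a family $u=(u_0,\dots,u_N)$ of positive vectors is
\begin{subequations}\label{sys}
\begin{align}
\varphi_{t-1}&=M_t(u_t\varphi_t),\qquad \varphi_N=\one,\label{sysA}\\
\hp_t&=M_t^T(u_{t-1}\hp_{t-1}),\qquad \hp_0=\mu,\label{sysB}\\
u_t\varphi_t\hp_t&=\prox_t(\varphi_t\hp_t),\qquad 0\le t\le N.\label{sysC}
\end{align}
\end{subequations}
For any positive $u$, we define $\varphi,\hp$ by \eqref{sysA}--\eqref{sysB} and set
\[
P_u(x):=Z(u)^{-1}\fM(x)\prod_tu_t(x_t),
\]
where $Z(u)$ normalizes the mass. This law is Markovian, with marginals $u_t\varphi_t\hp_t/Z(u)$ and transition probabilities
\begin{equation}\label{trans}
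\pi_t(i,j)=M_t(i,j)\frac{u_t(j)\varphi_t(j)}{\varphi_{t-1}(i)}.
\end{equation}

Neither $\varphi_t$ nor $\hp_t$ depends on $u_t$. To \emph{update} $u_t$ is to solve \eqref{sysC} for it, the other vectors $u_s$ being fixed. A \emph{forward pass} updates $u_0,\dots,u_N$ in this order, and a \emph{backward pass} does so in the opposite order. A \emph{sweep} is a backward pass followed by a forward pass. Up to scalar factors, the outcome of a sweep depends only on the initial rays of $\hp_1,\dots,\hp_N$. A sweep therefore induces a map $\cC$ on $N$-tuples of rays.

We measure progress by the duality gap $\Gamma(u):=J^*-\cH(u)$, where
\[
\cH(u):=-\log Z(u)+\sum_th_t(u_t),\qquad
h_t(u_t):=\min_{p\in\Sigma_t}\{F_t(p)+\langle\log u_t,p\rangle\}.
\]
The function $\cH$ is continuous and depends only on the rays of the $u_t$. We write $\osc f=\max f-\min f$, so that Hilbert's metric is $d_H(x,y)=\osc\log(x/y)$. For a positive matrix $M$, put
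\[
\kappa(M):=\tanh\frac{\Delta(M)}4<1,\qquad
\Delta(M):=\max_{i,j,k,l}\log\frac{M(i,j)M(k,l)}{M(i,l)M(k,j)},
\]
and put $\kappa(M):=1$ if $M$ has a zero entry. Finally, let $\kappa_t=\kappa(M_t)$ and $\kappa_{st}=\kappa_{s+1}\cdots\kappa_t$ for $s\le t$, empty products being one.

\begin{thm}\label{main}
In each of the cases (a), (b), (c) below, system \eqref{sys} has a positive solution $u^*$, unique up to multiplying the $u_t^*$ by constants whose product is one. The Markovian law $P^*=P_{u^*}$ is the unique solution of Problem~\ref{pb}, and $\D(P^*\|P_u)\le\Gamma(u)$ for all $u$.

\smallskip
\noindent(a) \emph{Arbitrary convex costs.} Let all $M_t$ be positive and let $\kappa=\max_t\kappa_t$. Every forward or backward pass $u\mapsto u'$ satisfies
\begin{equation}\label{rateA}
\Gamma(u')\le\kappa^2\,\Gamma(u).
\end{equation}
For every $N\ge1$ and $\kappa<1$, the constant $\kappa^2$ is best possible.

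\smallskip
\noindent(b) \emph{Entropic penalties.} Let $F_t=\eta_t\D(\cdot\|\nu_t)$ with $\eta_t\in(0,\infty]$, and put $\theta_t=\eta_t/(1+\eta_t)\in(0,1]$. Assume that whenever $\eta_s=\eta_t=\infty$ with $s<t$, one of $M_{s+1},\dots,M_t$ is positive. Let $W$ be the strictly upper triangular matrix with entries
\[
W_{st}=\sqrt{\theta_s\theta_t}\;\kappa_{st}\prod_{s<k<t}(1-\theta_k),\qquad 0\le s<t\le N,
\]
and let $\rho$ be the square of its spectral norm. Then $\rho<1$, and $\cC$ contracts the metric
\[
d(\hp,\hat\psi)=\Big(\sum_{t=1}^N\theta_t\,d_H(\hp_t,\hat\psi_t)^2\Big)^{1/2}
\]
with ratio at most $\rho$. For every such choice of the numbers $\kappa_t,\eta_t$, this ratio is attained on a graph with two nodes.

\smallskip
\noindent(c) \emph{Sparse mixing graphs.} Let $F_0$ be the constraint $p_0=\nu_0$, and take $\mu=\nu_0$. Assume that the nonzero entries of $\nu_0$ and of the $M_t$ lie in $[m,1]$ with $m>0$, and that every product of $\ell$ consecutive matrices $M_t$ is positive. For $t\ge1$, let
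\[
F_t(p)=\eta_t\langle\log p,p\rangle+\Psi_t(p),\qquad 0\le\eta_t\le L,
\]
where $\Psi_t$ is convex and $L$-Lipschitz for $\|\cdot\|_1$. Assume one of the following:
\begin{itemize}
\item[(i)] every $\Psi_t$ is differentiable, with $\|\nabla\Psi_t(p)-\nabla\Psi_t(q)\|_\infty\le L\|p-q\|_1$;
\item[(ii)] for every $t$, the bipartite graph of the nonzero entries of $M_t$ is connected.
\end{itemize}
Then there are $\bar\rho<1$ and $C$, depending only on $n,m,\ell,L$, such that the sweeps $u^k$ started from $u^0_t=\one$ satisfy
\[
\Gamma(u^k)\le\bar\rho\,\Gamma(u^{k-1}),\qquad \Gamma(u^k)\le CN\bar\rho^{\,k},\qquad k\ge1.
\]
\end{thm}

For the problem of \cite{CGPT} with $\eta=1$, the terminal condition in \eqref{sysC} says that $u_N^2\hp_N$ is proportional to $\nu_N$, as in that paper. Part (b) then gives $\rho=\kappa_1^2/2$, the ratio implicit in its proof. When only the initial marginal is fixed, part (b) requires nothing of the graph beyond (S). The mixing assumption in (c) holds on any strongly connected aperiodic graph with fixed link weights, taking for $\cX_t$ the nodes reachable in $t$ steps from the support of $\nu_0$.

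We now show that a solution of \eqref{sys} yields the optimum. Put
\[
R_t(p;u_t):=F_t(p)+\langle\log u_t,p\rangle-h_t(u_t)\ge0.
\]
This quantity depends on $u_t$ only through its ray.

\begin{lemma}\label{lem:prox}
Let $r>0$ and $q\in\Sigma_t$. Then $q=\prox_t(r)$ if and only if $q>0$ and $R_t(q;q/r)=0$.
\end{lemma}
\begin{proof}
Let $q=\prox_t(r)$ and $F_t(p)<\infty$. By minimality and convexity, for $0<s\le1$,
\[
s^{-1}\big[\D(q+s(p-q)\|r)-\D(q\|r)\big]\ge F_t(q)-F_t(p).
\]
By (S) we may choose $p>0$. If $q$ had a zero entry, the left side would then tend to $-\infty$ as $s\to0$. Thus $q>0$. For general $p$, the limit gives $\langle\log(q/r),p-q\rangle\ge F_t(q)-F_t(p)$, that is, $R_t(q;q/r)=0$. The converse follows from $\D(p\|r)=\D(p\|q)+\langle\log(q/r),p\rangle$.
\end{proof}

\begin{lemma}\label{lem:dual}
For every law $P$ and every positive $u$,
\begin{equation}\label{gap}
J(P)-\cH(u)=\D(P\|P_u)+\sum_tR_t(p_t;u_t).
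\end{equation}
The family $u$ solves \eqref{sys} if and only if $Z(u)=1$ and $\Gamma(u)=0$, and then $P_u$ is the unique minimizer of $J$. If an update $u\mapsto u'$ at time $t$ changes the marginal at that time from $p_t$ to $q_t$, then
\begin{equation}\label{ascent}
R_t(q_t;u_t')=0,\qquad \cH(u')-\cH(u)\ge\D(q_t\|p_t).
\end{equation}
\end{lemma}
\begin{proof}
Identity \eqref{gap} follows from
\[
\D(P\|\fM)=\D(P\|P_u)-\log Z(u)+\sum_t\langle\log u_t,p_t\rangle.
\]
If $u$ solves \eqref{sys}, then $Z(u)=1$, and Lemma~\ref{lem:prox} and \eqref{gap} give $J(P_u)=\cH(u)$. Hence $J(P)\ge J(P_u)+\D(P\|P_u)$ for all $P$. Conversely, let $Z(u)=1$ and $\Gamma(u)=0$. A minimizer of $J$ exists by compactness. By \eqref{gap}, it equals $P_u$ and makes every $R_t$ vanish. Lemma~\ref{lem:prox} then gives \eqref{sysC}.

For an update, $R_t(q_t;u'_t)=0$ by Lemma~\ref{lem:prox}. Moreover, $Z(u')=1$ and $u_t'/u_t=q_t/(Z(u)p_t)$. Therefore
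\[
h_t(u_t')-h_t(u_t)\ge\langle\log(u_t'/u_t),q_t\rangle=\D(q_t\|p_t)-\log Z(u),
\]
which proves \eqref{ascent}.
\end{proof}

Taking $P=P^*$ in \eqref{gap} gives $\D(P^*\|P_u)\le\Gamma(u)$. It remains to solve \eqref{sys} and to prove the rates. This is done in Section~\ref{sec:solution}.

\section{Background: Hilbert's metric and matrix scaling}\label{sec:hilbert}
The rays of positive vectors form a complete metric space under $d_H$. Since $\osc$ is a seminorm, for real $a,b$ and positive vectors,
\begin{equation}\label{seminorm}
d_H(\nu x^ay^b,\nu\tilde x^a\tilde y^b)\le|a|\,d_H(x,\tilde x)+|b|\,d_H(y,\tilde y).
\end{equation}
We use two classical results.

\begin{thm}[\cite{Bir,Bus}]\label{birkhoff}
If $M$ is a nonnegative matrix without zero rows, then $d_H(Mx,My)\le\kappa(M)\,d_H(x,y)$ for all $x,y>0$.
\end{thm}

\begin{thm}[\cite{Sin}]\label{sinkhorn}
Let $M$ be a positive matrix and let $p,q$ be positive probability vectors. There is exactly one matrix $S(p,q)$ of the form $M(i,j)e^{f(i)+g(j)}$ with row sums $p$ and column sums $q$.
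\end{thm}

The number $\kappa(M)$ is unchanged by transposition and by positive scaling of rows and columns. Let $(X,Y)$ have law $S(p,q)$, and define $K:L^2(q)\to L^2(p)$ by $Kv=\mathbb E[v(Y)\mid X]$. Its adjoint is $K^*w=\mathbb E[w(X)\mid Y]$. The following consequence of Theorem~\ref{birkhoff} is well known.

\begin{lemma}\label{lem:K}
On the functions with zero mean under $q$, we have $0\preceq K^*K\preceq\kappa(M)^2I$.
\end{lemma}
\begin{proof}
The matrices of $K$ and $K^*$ are stochastic scalings of $M$ and $M^T$. Apply Theorem~\ref{birkhoff} to $\one+\epsilon v$ and $\one$, and let $\epsilon\to0$. This shows that each of them multiplies $\osc$ by at most $\kappa(M)$. Hence an eigenvalue of $K^*K$ with a nonconstant eigenvector is at most $\kappa(M)^2$.
\end{proof}

\section{Solving the generalized Schr\"odinger system}\label{sec:solution}

\subsection{Arbitrary convex costs}
The key estimate concerns a single step of the prior and does not involve the costs.

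\begin{lemma}\label{lem:stab}
Let $M$ be positive. For all positive probability vectors $p,q,q'$,
\[
\D\big(S(p,q)\,\|\,S(p,q')\big)\le\frac{\D(q\|q')}{1-\kappa(M)^2}.
\]
\end{lemma}
\begin{proof}
For $0\le s\le1$, let $q_s=q'+s(q-q')$ and $\sigma_s=S(p,q_s)$. Let $f_s,g_s$ be exponents for $\sigma_s$, and let $K$ be its conditional expectation operator. At $(f_s,g_s)$, the map from exponents to row and column sums has differential
\[
(\dot f,\dot g)\mapsto\big(p\,(\dot f+K\dot g),\ q_s(\dot g+K^*\dot f)\big).
\]
By Lemma~\ref{lem:K}, its kernel consists of the constant pairs $(c,-c)$. Its range is therefore the space of pairs of vectors with equal sums. By the inverse function theorem, $f_s,g_s$ can be chosen smooth in $s$.

Put $\xi=(q-q')/q_s$, which has zero mean under $q_s$. Differentiating the marginal conditions gives $\dot f+K\dot g=0$ and $\dot g+K^*\dot f=\xi$, whence $(I-K^*K)\dot g=\xi$. Let $\chi(s)=\D(\sigma_s\|\sigma_0)$. The row sums of $\dot\sigma_s$ vanish, so $\chi'(s)=\langle g_s-g_0,q-q'\rangle$. By Lemma~\ref{lem:K},
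\[
\chi''(s)=\langle\dot g,\xi\rangle_{L^2(q_s)}
\le\frac{\|\xi\|^2_{L^2(q_s)}}{1-\kappa(M)^2}
=\frac1{1-\kappa(M)^2}\,\frac{d^2}{ds^2}\D(q_s\|q').
\]
Both $\chi(s)$ and $\D(q_s\|q')$ vanish at $s=0$, together with their first derivatives. Integrating twice proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By (S), some product law $\bar P$ of full support has finite cost, so $J^*<\infty$. Consider a forward pass $u\mapsto u'$. Let $p_t$ and $q_t$ be the marginals at time $t$ just before and just after the update of $u_t$. By \eqref{ascent},
\begin{equation}\label{decrease}
\Gamma(u)-\Gamma(u')\ge\sum_{t=1}^N\D(q_t\|p_t).
\end{equation}

Let $S_t$ denote the scalings of $M_t$. Just before the update of $u_t$, the pair $(x_{t-1},x_t)$ has law $\sigma_t=S_t(q_{t-1},p_t)$, by the uniqueness in Theorem~\ref{sinkhorn}. The conditional law of $x_{t-1}$ given $x_t$ depends only on $u_0,\dots,u_{t-1}$. It is therefore unchanged during the rest of the pass, and
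\[
P_{u'}(x)=q_N(x_N)\prod_{t=1}^N\frac{\sigma_t(x_{t-1},x_t)}{p_t(x_t)}.
\]
We compare this law with the bridge through all the $q_t$, namely
\begin{equation}\label{Q}
Q(x):=q_N(x_N)\prod_{t=1}^N\frac{\tilde\sigma_t(x_{t-1},x_t)}{q_t(x_t)},\qquad
\tilde\sigma_t:=S_t(q_{t-1},q_t).
\end{equation}
The law $Q$ has two-time marginals $\tilde\sigma_t$ and one-time marginals $q_t$. Since $R_t(q_t;u_t')=0$ for all $t$, the costs drop out of \eqref{gap}. Lemma~\ref{lem:stab} gives
\begin{align}
\Gamma(u')\le J(Q)-\cH(u')=\D(Q\|P_{u'})
&=\sum_{t=1}^N\big[\D(\tilde\sigma_t\|\sigma_t)-\D(q_t\|p_t)\big]\nonumber\\
&\le\frac{\kappa^2}{1-\kappa^2}\sum_{t=1}^N\D(q_t\|p_t).\label{cert}
\end{align}
Together with \eqref{decrease}, this is \eqref{rateA}. A backward pass is handled in the same way with time reversed.

Along repeated passes $\cH$ does not decrease, so $\D(\bar P\|P_u)\le J(\bar P)-\cH(u)$ stays bounded. Every path probability under $P_u$ is then bounded away from zero. Comparing paths which differ only at time $t$, we see that the ray of $u_t$ stays in a compact set. A limit point has $\Gamma=0$ and, once scaled so that $Z=1$, solves \eqref{sys}. The same comparison of paths shows that $P_u=P^*$ determines each ray, which gives uniqueness.

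To see that $\kappa^2$ is optimal, take
\begin{equation}\label{two}
\cX_t=\{-1,1\},\qquad M_t(i,j)=\tfrac12(1+\kappa_t\,ij),\qquad \mu=\nu_t=(\tfrac12,\tfrac12).
\end{equation}
Then $\kappa(M_t)=\kappa_t$, and $M_t$ maps the ray of $j\mapsto e^{\epsilon j}$ to that of $i\mapsto e^{\epsilon'i}$, where $\tanh\epsilon'=\kappa_t\tanh\epsilon$. Let $\kappa_t=\kappa$ and impose $p_t=\nu_t$ for all $t$, so that $\Gamma(u)=\D(\fM\|P_u)$. Start from $u_N(j)=e^{\epsilon j}$, $u_{N-1}=1/(M_Nu_N)$ and $u_t=\one$ for $t<N-1$. Then
\[
\Gamma(u)=g(\epsilon):=\tfrac12\log\big(1+(1-\kappa^2)\sinh^2\epsilon\big).
\]
All marginals before time $N$ are uniform, so a forward pass changes only $u_N$. By the symmetry of $M_N$, $\Gamma(u')=g(\epsilon')$. Finally, $g(\epsilon')/g(\epsilon)\to\kappa^2$ as $\epsilon\to0$.
\end{proof}

\subsection{Entropic penalties}
We first study the number $\rho$. The identity \eqref{energy} below is the classical energy identity of the Gauss--Seidel method.

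\begin{lemma}\label{lem:rho}
Under the assumptions of Theorem~\ref{main}(b), $\rho<1$. If moreover $\kappa_t\le\kappa\le1$ and $\eta_t\le\eta<\infty$ for $t\ge1$, then
\begin{equation}\label{rhobounds}
\frac\rho{1-\rho}\le\Lambda:=\sum_{0\le s<t\le N}\theta_s\kappa_{st}^2\eta_t,
\qquad \rho\le\frac{\kappa^2\eta}{1-\kappa+\eta}.
\end{equation}
\end{lemma}
\begin{proof}
Let $V$ be strictly upper triangular, with $V_{st}=\sqrt{\theta_s\theta_t}\,\kappa_{st}$. Expanding the product in $W_{st}$ gives $W=V-V^2+V^3-\cdots=V(I+V)^{-1}$. Write an arbitrary vector as $x=(I+V)y$, so that $Wx=Vy$. Put $z_t=\sqrt{\theta_t}\,y_t$ and $\kappa_0=0$. Using the telescoping sum $\sum_{s\le t}(1-\kappa_s^2)\kappa_{st}^2=1$, we get
\begin{align}
|x|^2-|Wx|^2&=y^T(I+V+V^T)y\nonumber\\
&=\sum_t(1-\theta_t)y_t^2+\sum_s(1-\kappa_s^2)\Big(\sum_{t\ge s}\kappa_{st}z_t\Big)^2.\label{energy}
\end{align}
Suppose that this vanishes for some $y\ne0$. Then $z$ is supported on the times with $\eta_t=\infty$. Let $t$ be the last index with $z_t\neq0$, and let $s\le t$ be the last index with $\kappa_s<1$. By assumption, no time in $[s,t)$ has an infinite weight. The $s$-th term of the second sum is thus $(1-\kappa_s^2)z_t^2>0$, a contradiction. Hence $\rho<1$.

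For finite weights, $\theta_t=\eta_t(1-\theta_t)$. The Cauchy--Schwarz inequality and \eqref{energy} give
\[
|Wx|^2=|Vy|^2\le\Lambda\sum_t(1-\theta_t)y_t^2\le\Lambda\big(|x|^2-|Wx|^2\big),
\]
which is the first bound.

For the second, let $v_t=\sqrt{\theta_t}$, $B_t=(Wv)_t/v_t$ and $A_t=(W^Tv)_t/v_t$. Then $B_N=A_0=0$ and
\[
B_{t-1}=\kappa_t[(1-\theta_t)B_t+\theta_t],\qquad A_{t+1}=\kappa_{t+1}[(1-\theta_t)A_t+\theta_t].
\]
By induction, $A_t\le\kappa$ and $B_t\le\beta:=\kappa\eta/(1-\kappa+\eta)$. Thus $W^TWv\le\kappa\beta v$ entrywise. Since $W^TW$ is nonnegative and $v>0$, we conclude that $\rho\le\kappa\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Here $\nu_t>0$ by (S), and $\prox_t(r)\propto\nu_t^{\theta_t}r^{1-\theta_t}$. An update therefore sets
\begin{equation}\label{KLupdate}
u_t\propto\big(\nu_t/(\varphi_t\hp_t)\big)^{\theta_t}.
\end{equation}
Eliminating $u$, we find that $\hp'=\cC(\hp)$ is given by
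\begin{subequations}\label{sweep}
\begin{align}
\varphi_{t-1}&\propto M_t\big(\nu_t^{\theta_t}\varphi_t^{1-\theta_t}\hp_t^{-\theta_t}\big),&\varphi_N&=\one,\\
\hp'_{t+1}&\propto M_{t+1}^T\big(\nu_t^{\theta_t}(\hp'_t)^{1-\theta_t}\varphi_t^{-\theta_t}\big),&\hp_0'&=\mu.
\end{align}
\end{subequations}
Run these recursions from two inputs. Let $a_t$, $b_t$, $a_t'$ be the Hilbert distances between the two versions of $\hp_t$, $\varphi_t$, $\hp'_t$, respectively. Then $b_N=a_0'=0$, and \eqref{seminorm} and Theorem~\ref{birkhoff} give
\begin{equation}\label{compare}
b_{t-1}\le\kappa_t[(1-\theta_t)b_t+\theta_ta_t],\qquad
a'_{t+1}\le\kappa_{t+1}[(1-\theta_t)a'_t+\theta_tb_t].
\end{equation}
Set $a_0=0$. Unrolling \eqref{compare} yields, entrywise,
\[
\sqrt\theta\,b\le W(\sqrt\theta\,a),\qquad \sqrt\theta\,a'\le W^T(\sqrt\theta\,b).
\]
So $\cC$ contracts $d$ with ratio at most $\rho$, and it has a unique fixed point by Lemma~\ref{lem:rho}.

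At the fixed point, define $u$ by \eqref{KLupdate}, scaled so that $Z(u)=1$. By \eqref{sweep}, the vectors which \eqref{sysA}--\eqref{sysB} associate with $u$ lie on the rays of $\varphi_t$ and $\hp_t$. The two sides of \eqref{sysC} are then proportional probability vectors, hence equal. Conversely, every solution of \eqref{sys} gives a fixed point, and the latter determines the rays of the $u_t$ by \eqref{KLupdate}.

For sharpness, take the data \eqref{two} and use signed coordinates $\hp_t(i)\propto e^{a_ti}$, $\varphi_t(i)\propto e^{-b_ti}$. The origin is the fixed point, and the linearization of \eqref{sweep} there is \eqref{compare} with equalities. In the coordinates $\sqrt{\theta_t}\,a_t$, the metric $d$ is twice the Euclidean one. The Jacobian of $\cC$ is $W^TW$ with its zero row and column of index $0$ removed. Its largest eigenvalue is $\rho$.
\end{proof}

\subsection{Sparse mixing graphs}
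A single step of the prior need no longer contract, and the vectors $u_t$ might conceivably destroy the mixing over $\ell$ steps. The next lemma rules this out. In this subsection, $C$ and $c$ denote positive constants depending only on $n,m,\ell,L$.

\begin{lemma}\label{lem:bounded}
In case (c), every family $u$ met during the sweeps satisfies $\osc\log u_t\le C$ for all $t$. All marginal probabilities and all nonzero transition probabilities of $P_u$ are at least $c$.
\end{lemma}
\begin{proof}
Suppose first that $\osc\log u_t\le B$ for all $t$, and scale so that $\max u_t=1$. With $k=\min(\ell,N-t)$, we have $\varphi_t=A\varphi_{t+k}$, where
\[
A=M_{t+1}\diag(u_{t+1})\cdots M_{t+k}\diag(u_{t+k}).
\]
This matrix has no zero row, and its nonzero entries lie in $[(me^{-B})^\ell,n^\ell]$. Either $A$ is positive or $\varphi_{t+k}=\one$. Hence $\osc\log\varphi_t$ is bounded in terms of $B,n,m,\ell$, and likewise $\osc\log\hp_t$. By \eqref{trans} and the formula for the marginals, the second assertion thus follows from the first.

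Consider an update at time $t\ge1$, producing $u_t$ and the marginal $q=u_t\varphi_t\hp_t$. The positive vector $q$ minimizes $F_t+\langle\log u_t,\cdot\rangle$. Moving a small mass between two nodes gives $\osc(\log u_t+\eta_t\log q)\le2L$. With $\theta_t=\eta_t/(1+\eta_t)$, it follows that
\begin{equation}\label{approx}
\log u_t=-\theta_t\log(\varphi_t\hp_t)+e_t,\qquad\osc e_t\le C.
\end{equation}
This also holds for $t=0$, with $\theta_0=1$ and $e_0=\log\nu_0$.

Write $a_t=\log\hp_t$ for the vectors entering a backward pass and $b_t=\log\varphi_t$ for those it produces. Let $\alpha=\max_{t\ge1}\osc a_t$. For any vector $g$, the number $\log(M_te^g)(i)$ differs from $\max\{g(j):M_t(i,j)>0\}$ by an amount in $[\log m,\log n]$. By \eqref{approx}, up to a function of $i$ of oscillation at most $C$,
\[
b_{t-1}(i)=\max_{j:\,M_t(i,j)>0}\{(1-\theta_t)b_t(j)-\theta_ta_t(j)\}.
\]
Fix $t$, iterate this $k=\min(\ell,N-t)$ times, and put $\gamma_s=(1-\theta_{t+1})\cdots(1-\theta_{t+s})$. Again up to a function of oscillation at most $C$,
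\begin{equation}\label{maxplus}
b_t(i)=\max\Big\{\gamma_kb_{t+k}(x_{t+k})-\sum_{s=1}^k(\gamma_{s-1}-\gamma_s)a_{t+s}(x_{t+s})\Big\},
\end{equation}
the maximum being over feasible path segments with $x_t=i$.

Take a maximizing segment from $i$, and let $i'$ be another node. If $k=\ell$, some segment from $i'$ has the same endpoint. If $k<\ell$, then $b_{t+k}=0$ and we take any segment from $i'$. In both cases the first term in \eqref{maxplus} is the same for the two segments. The other weights are nonnegative with sum $1-\gamma_k$, and $\gamma_k\ge\gamma:=(1+L)^{-\ell}$. Therefore
\[
\osc b_t\le(1-\gamma)\alpha+C.
\]

Apply the same argument to the forward pass, going back $\min(\ell,t)$ steps. If time $0$ is reached, the coefficient of $\log\hp_0$ vanishes because $\theta_0=1$. The weights of the $b_s$ add up to at most one. The new value of $\alpha$ hence satisfies
\[
\alpha'\le\max_s\osc b_s+C\le(1-\gamma)\alpha+C.
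\]
Initially $\alpha\le C$, by the first paragraph with $B=0$. So $\alpha$ and all $\osc b_t$ stay below a constant $C$, and \eqref{approx} bounds $\osc\log u_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Consider one of the backward passes $u\mapsto u'$. Let $p_t,q_t$ be the marginals at time $t$ just before and just after the update of $u_t$, and let $p_t'$ be the marginals of $P_{u'}$. Note that $p_0'=q_0=\nu_0$, so $J^*\le J(P_{u'})<\infty$.

By Lemma~\ref{lem:bounded}, the $\ell$-step transition matrices of every intermediate law have all their entries at least $c^\ell$. They contract the $\|\cdot\|_1$ distance between probability vectors by a factor $\tau<1$ depending only on $n,m,\ell,L$. An update at time $s$ leaves $\pi_{s+1},\dots,\pi_N$ unchanged. Consequently,
\[
\|p_t'-q_t\|_1\le\sum_{s<t}\tau^{\lfloor(t-s)/\ell\rfloor}\|q_s-p_s\|_1.
\]
Young's convolution inequality, Pinsker's inequality and \eqref{ascent} give
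\begin{equation}\label{E}
E:=\sum_{t=1}^N\|p_t'-q_t\|_1^2\le\frac{2\ell^2}{(1-\tau)^2}\big(\Gamma(u)-\Gamma(u')\big).
\end{equation}

Since $\Gamma$ is nonnegative and nonincreasing, $E\to0$ along the iteration. By Lemma~\ref{lem:bounded}, the rays of $u'$ have a limit point $u^*$, which we scale so that $Z(u^*)=1$. Along the corresponding subsequence, $q_t$ tends to the marginal $p_t^*$ of $P_{u^*}$. Lower semicontinuity and $R_t(q_t;u_t')=0$ give $R_t(p_t^*;u_t^*)=0$. So $u^*$ solves \eqref{sys}, and it obeys the bounds of Lemma~\ref{lem:bounded}. We claim that
\begin{equation}\label{errorbound}
\Gamma(u')\le CE.
\end{equation}

Assume (i). The function $R_t(\cdot\,;u'_t)$, $t\ge1$, attains its minimum $0$ at the positive vector $q_t$. Its gradient is $C$-Lipschitz on the convex set $\{p\in\Sigma_t:p\ge c\}$, which contains $q_t$ and $p_t'$. Hence $R_t(p_t';u_t')\le C\|p_t'-q_t\|_1^2$, and \eqref{errorbound} follows from \eqref{gap} with $P=P_{u'}$. For any solution of \eqref{sys} and $t\ge1$, the vector $\log u_t+\nabla F_t(p^*_t)$ is constant. This determines the rays of $u_1,\dots,u_N$, and \eqref{sysC} determines that of $u_0$.

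Assume (ii). Let $\beta_t=\log\big(u_t'\varphi_t'/(u_t^*\varphi_t^*)\big)$ for $1\le t\le N$, and $\beta_{N+1}=0$. On each link $(i,j)$ of $M_t$,
\[
\log\frac{\pi_t'(i,j)}{\pi_t^*(i,j)}=\beta_t(j)-\log\frac{\varphi'_{t-1}(i)}{\varphi^*_{t-1}(i)}.
\]
Let $\epsilon_t$ be the largest absolute value of this expression. Connectivity gives $\osc\beta_t\le2n\epsilon_t$. By \eqref{sysA} and Theorem~\ref{birkhoff}, $d_H(\varphi_t',\varphi_t^*)\le\osc\beta_{t+1}$, so
\[
d_H(u_t',u_t^*)\le\osc\beta_t+\osc\beta_{t+1}.
\]
These inequalities hold for any positive $u'$. They prove uniqueness, since all $\epsilon_t$ vanish for a second solution. For our iterate, the chain rule, Pinsker's inequality and the lower bounds of Lemma~\ref{lem:bounded} give $\sum_t\epsilon_t^2\le C\,\D(P^*\|P_{u'})$. Hence
\[
\sum_{t=1}^Nd_H(u_t',u_t^*)^2\le C\,\Gamma(u').
\]
Put $v_t=\log(u_t^*/u_t')$. Jensen's inequality gives $\log(Z(u^*)/Z(u'))\ge\sum_t\langle v_t,p_t'\rangle$, while $h_t(u^*_t)-h_t(u'_t)\le\langle v_t,q_t\rangle$. Therefore
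\[
\Gamma(u')=\cH(u^*)-\cH(u')\le\sum_{t=1}^N\langle v_t,q_t-p_t'\rangle\le\sqrt{C\,\Gamma(u')\,E},
\]
which is \eqref{errorbound}.

By \eqref{E} and \eqref{errorbound}, $\Gamma(u')\le C(\Gamma(u)-\Gamma(u'))$. A backward pass thus multiplies $\Gamma$ by at most $\bar\rho=C/(1+C)$, and a forward pass does not increase it. Since $E\le4N$, \eqref{errorbound} also gives $\Gamma(u^1)\le CN$.
\end{proof}

\section{The algorithm and some extensions}\label{sec:algo}
The optimal policy can be computed as follows.
\begin{itemize}
\item[a.] Set $u_t=\one$ for all $t$ and compute the $\hp_t$ from \eqref{sysB}.
\item[b.] For $t=N,\dots,0$, compute $\varphi_t$ from \eqref{sysA} and update $u_t$ by \eqref{sysC}.
\item[c.] For $t=0,\dots,N$, compute $\hp_t$ from \eqref{sysB} and update $u_t$ by \eqref{sysC}.
\item[d.] Repeat steps b and c until the required accuracy is reached.
\item[e.] Recompute the $\varphi_t$ and return the transition probabilities \eqref{trans}.
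\end{itemize}
A pass takes $N$ matrix-vector products and $N+1$ proximal steps. In case (a), one may stop when the right side of \eqref{cert}, which is available during step c, is at most $\varepsilon$. This certifies $\D(P^*\|P_u)\le\varepsilon$. It also certifies that the law $Q$ in \eqref{Q}, which meets all the constraints exactly, has $J(Q)\le J^*+\varepsilon$. In case (c), $O(\log(N/\varepsilon))$ sweeps give $\D(P^*\|P_u)\le\varepsilon$, so the total work is almost linear in the horizon.

Smooth convex costs on the \emph{link} flows are also covered by (c)(i). Insert between $\cX_{t-1}$ and $\cX_t$ a layer whose states are the links. The link $(i,j)$ is entered from $i$ with weight $M_t(i,j)$ and left towards $j$ with weight one. The marginal on the new layer is the link flow, and the assumptions hold with $n^2$ and $2\ell+2$ in place of $n$ and $\ell$.

We turn to hard node capacities $p_t\le\omega_t$, $1\le t\le N$. For positive matrices they fall under (a). On a sparse graph they can be replaced by a Lipschitz penalty whose weight does not grow with $N$.

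\begin{prop}\label{capacity}
Let the prior and $F_0$ be as in Theorem~\ref{main}(c). Suppose that some law $\bar P$ on feasible paths has $\bar p_0=\nu_0$ and $\bar p_t\le\omega_t-\delta\one$ for $t\ge1$, where $\delta>0$. There is an $L$, depending only on $n,m,\ell,\delta$, such that the problem with the constraints $p_t\le\omega_t$ has the same solution as the problem with the costs
\[
F_t(p)=L\sum_i\big(p(i)-\omega_t(i)\big)_+,\qquad t\ge1.
\]
\end{prop}
\begin{proof}
Let $P^*$ solve the constrained problem. By Slater's condition, there are multiplier vectors $\lambda_s\ge0$ such that, whenever $p_0=\nu_0$,
\begin{equation}\label{KT}
\D(P\|\fM)+\sum_{s=1}^N\langle\lambda_s,p_s-\omega_s\rangle\ge\D(P^*\|\fM).
\end{equation}
If all their entries are at most $L$, then \eqref{KT} shows that $P^*$ also solves the penalized problem. It suffices, therefore, to bound $\lambda_t$ for a fixed $t\ge1$.

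Define $\zeta\in(0,1)$ by $\zeta^{-\ell}=1+\delta$. Draw independently $X^*\sim P^*$, $\bar X\sim\bar P$ and an integer $\Xi$ with $\mathbb P(\Xi\ge k)=\zeta^k$ for $k\ge0$. Form a feasible path $X$ which follows $\bar X$ at the times $s$ with $|s-t|\le\Xi$ and follows $X^*$ when $|s-t|\ge\Xi+\ell$. The two gaps can be filled because the $\ell$-step products are positive. A gap cut short by an end of the horizon is filled with $\bar X$. Then $X_0$ has law $\nu_0$.

Let $s\ge1$ and $k=|s-t|$. The event $k\le\Xi$ has probability $\zeta^k$. The event that $s$ lies in a gap has probability at most $\zeta^{k-\ell}-\zeta^k=\delta\zeta^k$. The law $p_s$ of $X_s$ thus satisfies
\[
p_s(i)\le\zeta^k(\omega_s(i)-\delta)+\delta\zeta^k+(1-\zeta^k)\omega_s(i)=\omega_s(i).
\]
Moreover, $p_t=\bar p_t\le\omega_t-\delta\one$.

Let $P$ be the Markovian law with the same consecutive two-time marginals as $X$. Any law on feasible paths with initial marginal $\nu_0$ and two-time marginals $\sigma_s$ has relative entropy from $\fM$ at least
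\[
\sum_{s=1}^N\big[\D(\sigma_s\|M_s)-\langle\log p_{s-1},p_{s-1}\rangle\big],
\]
with equality if it is Markovian. The $s$-th term is $\frac12$-H\"older continuous in $\sigma_s$, with a constant depending only on $n,m$. The marginals $\sigma_s$ of $P$ and $P^*$ differ by at most $\zeta^{|s-t|-\ell}$ in total variation. Summing over $s$ gives $\D(P\|\fM)\le\D(P^*\|\fM)+C$ with $C=C(n,m,\ell,\delta)$. Now \eqref{KT} yields $\delta\sum_i\lambda_t(i)\le C$, and $L=C/\delta$ suffices.
\end{proof}

For this penalty, $\prox_t(r)=\min\{zr,\max\{\omega_t,e^{-L}zr\}\}$ entrywise, where the scalar $z>0$ makes the total mass one. Under condition (ii), Proposition~\ref{capacity} and Theorem~\ref{main}(c) solve the capacitated problem in $O(\log(N/\varepsilon))$ sweeps. Condition (ii) holds, for instance, on a strongly connected graph where waiting is allowed at every node, if the mass starts from a single node or from all of them.

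\begin{ex}
Fix the initial marginal and place a unit entropic penalty at each of $N$ checkpoints, so that $\theta_0=1$ and $\theta_t=1/2$ for $t\ge1$. Assume no positivity, that is, take $\kappa_t=1$. One checkpoint gives $\rho=1/2$. For two checkpoints, the nonzero block of $W^TW$ and its largest eigenvalue are
\[
\begin{bmatrix}1/2&1/4\\1/4&3/8\end{bmatrix},\qquad \rho=\frac{7+\sqrt{17}}{16}\approx0.695.
\]
For general $N$, choose $z_0=-N$ and $z_1=\dots=z_N=1$ in \eqref{energy}. The right side equals $N$, while $|Wx|^2=N^2+\frac12\sum_{j<N}j^2\ge N^3/6$. Together with \eqref{rhobounds}, this gives
\[
\frac{N^2}6\le\frac\rho{1-\rho}\le\frac{N(N+3)}4.
\]
Without mixing, the worst-case ratio therefore tends to one. If instead $\kappa_t\le1/2$ for all $t$, then \eqref{rhobounds} gives $\rho\le1/6$ for every $N$.
\end{ex}

\section{Final comments}
The relaxed bridge of \cite{CGPT} keeps its Schr\"odinger system and its geometric convergence when convex costs are placed at all times. For positive matrices, no choice of costs or horizon makes the guaranteed rate worse than the worst case for two fixed marginals.

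The constants in parts (a) and (b) of Theorem~\ref{main} are optimal. Those in part (c) are independent of the horizon, but we have not tried to optimize their dependence on the graph. Some restriction on the costs is unavoidable there. For example, let every $M_t$ equal $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$, whose square is positive, and require all marginals to be uniform. The only admissible law never uses the loop at the first node, so system \eqref{sys} has no positive solution.

\end{document}
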